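\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[square]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{property}[theorem]{Property}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\chrv}{CHR$^\vee$}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\ans}{\operatorname{ans}}
\newcommand{\entv}{\blacktriangleright}
\newcommand{\var}{\mathit{var}}
\newcommand{\seat}{\mathit{seat}}
\newcommand{\tick}{\mathit{tick}}
\newcommand{\rd}{\mathit{read}}
\newcommand{\wait}{\mathit{wait}}
\newcommand{\meet}{\mathit{meet}}
\newcommand{\less}{\mathit{lt}}
\newcommand{\el}{\mathit{el}}
\newcommand{\job}{\mathit{job}}
\newcommand{\chk}{\mathit{check}}
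\newcommand{\tg}{\mathit{tag}}
\newcommand{\sbt}{\mathit{sub}}
\newcommand{\nil}{[\,]}
\newcommand{\rn}[1]{\mathsf{#1}}

\title{Terminating and Confluent \chrv\ Solvers for All\\
Decidable Constraint Theories of Finite Signature}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Constraint Handling Rules with Disjunction (\chrv) is a language for writing
constraint solvers. A program is well-behaved if it is terminating and confluent
on all states. We study this property under the operational semantics that
matches linear logic. That semantics keeps no propagation history, so even the
textbook solver for partial orders diverges.

We show that, given auxiliary symbols and no built-in constraint but syntactic
equality, well-behaved programs suffice for every decidable constraint problem
of finite signature. A set of non-empty queries is the set on which some
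well-behaved program fails if and only if it is decidable and closed under
substitution and under adding constraints.

We also show that a theory of finite relational signature has a well-behaved
solver whose answers are canonical and reflect entailment, for queries with the
same declared variables, if and only if its universal consequences are
decidable. Our solvers use disjunction and are not efficient.
\end{abstract}

\noindent\textbf{Keywords:} Constraint Handling Rules, Confluence, Termination,
Expressiveness, Linear Logic

\section{Introduction}

A rule-based constraint solver should stop, and its result should not depend on
the order in which its rules fire. Programs with both properties are called
\emph{well-behaved}. Such a program gives every query exactly one answer, can be
executed under any strategy, and can accept new constraints while it is running.

\emph{Constraint Handling Rules} (CHR) \citep{Fru98,Fru09} was designed for
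writing solvers of this kind, and its main analysis tools are tailored to them.
Confluence is decidable for terminating CHR programs \citep{Abd97,AFM99}, and
operational equivalence is decidable for well-behaved ones \citep{AF99}.
\emph{CHR with Disjunction} (\chrv) \citep{AS98} adds search to the language.

\citet{BF10} gave \chrv\ a sound and complete semantics in \emph{linear logic}
and used it to compare confluent programs. The operational semantics that linear
logic captures does not record which rules have already fired. As they observe,
their own running example, the solver for partial orders, then has infinite
derivations. This raises the question of how much constraint solving
well-behaved programs can do at all in that semantics.

Turing completeness does not answer the question. A machine receives its whole
input in a fixed order. A solver receives an unordered multiset of constraints
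over anonymous variables and cannot tell whether it has seen all of them.
Moreover, it has to be terminating and confluent on every state, including
ill-formed states that no query produces.

In this article, we show that well-behavedness is no restriction. The signature
of the queries is always finite, programs may use auxiliary symbols, and
syntactic equality is the only built-in constraint. We prove two
characterizations.
\begin{enumerate}
\item A set of non-empty queries is the set on which some well-behaved \chrv\
program fails if and only if it is decidable and closed under substitution and
under adding constraints (Theorem~\ref{thm:failure}). Queries may contain
function symbols, and membership may depend on multiplicities. In particular,
every consistent theory in which satisfiability of conjunctions of atoms is
decidable has a well-behaved solver that fails exactly on the unsatisfiable
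ones.
\item A relational theory has a well-behaved solver with canonical answers if
and only if its universal consequences are decidable
(Theorem~\ref{thm:canonical}). Here queries declare their variables. Given the
same declarations, equivalent conjunctions have the same answer, and implication
in the theory coincides with linear-logic entailment between answers.
\end{enumerate}
Both results rest on a fixed kernel of thirteen rules. It uses disjunction to
put the variables in order, and version numbers to enumerate their tuples while
that order is still changing. The results concern expressiveness only: the
solvers enumerate exponentially many cases, and auxiliary constraints remain in
their answers.

The remainder of the article is organized as follows. Sect.~\ref{sec:chr}
recalls \chrv. Sect.~\ref{sec:construction} presents the construction, and
Sect.~\ref{sec:properties} proves that it is well-behaved and determines its
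answers. Sect.~\ref{sec:power} contains the two characterizations, which are
applied in Sect.~\ref{sec:application}. Sect.~\ref{sec:related} covers related
work and Sect.~\ref{sec:conclusion} concludes.

\section{Constraint Handling Rules with Disjunction}
\label{sec:chr}

In this section, we recall the equivalence-based semantics $\omega_e^\vee$ and
the linear-logic semantics of \citet{BF10}, specialized to syntactic equality.

\subsection{Syntax and Operational Semantics}

\begin{definition}[Syntax]
The \emph{built-in constraints} are conjunctions of $\top$, $\bot$ and equations
$t\doteq t'$, interpreted over finite terms. A \emph{user-defined constraint} is
a conjunction of user-defined atoms, read as a multiset. A \emph{goal} is built
from both kinds with $\wedge$ and $\vee$; it is \emph{flat} if $\vee$ does not
occur. A \emph{program} is a finite set of rules
\[
H_1\setminus H_2\Leftrightarrow G\mid B .
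\]
The kept head $H_1$ and the removed head $H_2$ are user-defined constraints, not
both empty. The guard $G$ is a built-in constraint and the body $B$ is a goal.
Variables that do not occur in the head are \emph{local}. An empty $H_1$ and a
guard $\top$ are omitted.
\end{definition}

The rules that we construct have no guards, and each removes at least one atom.

\begin{definition}[States and Configurations]
A \emph{state} consists of a user-defined constraint (its \emph{store}), a
satisfiable built-in constraint and a set of global variables. The remaining
variables are local. States are identified up to renaming of local variables,
substitution of equals, equivalent rewriting of the built-in constraint and
omission of unused global variables. A \emph{configuration} is a finite multiset
of states, called its \emph{members} and written as a disjunction. The empty
configuration is $\varepsilon$.
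\end{definition}

We assume that the most general unifier of the equations has been applied to the
store. A goal denotes the configuration obtained by distributing $\wedge$ over
$\vee$, discarding the disjuncts with unsatisfiable built-in part, and making
all variables global. Equal disjuncts are not merged.

\begin{definition}[Transitions]
A step $\bar S\mapsto\bar T$ selects a member of $\bar S$ whose store contains
an instance of the head of a rule and whose equations entail the guard. It
deletes the instance of $H_2$ and adds the instance of $B$, with fresh local
variables. The member is replaced by the consistent disjuncts of the result. A
configuration without successor is an \emph{answer}. We say that $\bar S$
\emph{fails} if $\bar S\mapsto^*\varepsilon$.
\end{definition}

A step stays applicable if constraints are added or variables are instantiated,
unless its member becomes inconsistent and disappears. This gives the following
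standard property.

\begin{property}[Monotonicity]
\label{prop:mono}
A derivation remains a derivation if a substitution is applied to its global
variables and a goal, not mentioning its local variables, is conjoined to all
members. Steps on members that become inconsistent are dropped.
\end{property}

\begin{definition}[Well-Behavedness]
A program is \emph{terminating} if no configuration has an infinite derivation.
It is \emph{confluent} if any two configurations derivable from a common one
have a common reduct. It is \emph{well-behaved} if it is both. In this case
every configuration $\bar S$ derives exactly one answer, written $\ans(\bar S)$.
\end{definition}

\subsection{The Linear-Logic Semantics}

The translation $(\cdot)^L$ maps $\wedge,\vee,\top,\bot$ to
$\otimes,\oplus,\mathbf 1,\mathbf 0$, puts $!$ in front of equations and
quantifies local variables existentially. We write $\vdash_\bbP$ for provability
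in intuitionistic linear logic from the axioms for equality and for the rules
of $\bbP$.

A state $S$ \emph{entails} a state $T$ if the equations of $S$ imply that, for
some values of the local variables of $T$, the equations of $T$ hold and the two
stores are equal as multisets. We write $\bar S\entv\bar T$ if every member of
$\bar S$ entails a member of $\bar T$. This relation is decidable.

\begin{theorem}[{\citealp{BF10}}]
\label{thm:bf}
We have $\bar S^L\vdash_\bbP\bar T^L$ if and only if
$\bar S\mapsto^*\bar U\entv\bar T$ for some $\bar U$.
\end{theorem}

Thus $\bar S$ fails if and only if $\bar S^L\vdash_\bbP\mathbf 0$, and $\entv$
is provability under the empty program. We use Theorem~\ref{thm:bf} only to
restate our results in logical terms.

\section{A Generic Solver}
\label{sec:construction}

In this section, we first discuss the obstacles to well-behavedness. We then
present the kernel, which is the same for all theories, and the checker, which
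contains the decision procedure.

\subsection{Analysis of the Problem}

In order to run a decision procedure, a solver has to bring the variables of the
query together in one place. Three obstacles stand in the way.

\paragraph{Symmetry.}
The rule
$\mathit{list}(l)\wedge\var(x)\Leftrightarrow\mathit{list}([x|l])$
collects variables, but it records the order of collection and is therefore not
confluent. Nor can the list be sorted, as unbound variables carry no order.

\paragraph{Repetition.}
A rule that combines two atoms and keeps them can fire again on the same atoms.
Removing duplicates does not restore termination, because a derivation may
postpone the removal for ever.

\paragraph{Ill-formed states.}
A process may remember that it has read a position and wake up when that
position is marked as changed. But some state contains the mark together with
the unchanged position, and there the process loops.

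\subsection{The Kernel}

We use numerals built from $0$ and a successor symbol $s$, writing $t+1$ for
$s(t)$, and we use Prolog notation for lists. The kernel is given in
Fig.~\ref{fig:kernel}.

\begin{figure}[t]
\[
\begin{array}{l@{\ @\quad}r@{\ \Leftrightarrow\ }l}
\rn{decl} & \var(x) & \seat(0,0,x)\wedge\rd(0,0,\job(0,\nil))\\[4pt]
\rn{sort} & \seat(i,v,x)\wedge\seat(i,v,y) &
\begin{array}[t]{@{}l}
\tick(i,v)\wedge\rd(i,v,\el(x))\wedge\rd(i,v,\el(y))\\
{}\wedge\rd(0,0,\job(i+1,\nil))\\
{}\wedge\big(\ (\less(x,y)\wedge\seat(i,v,x)\wedge\seat(i+1,0,y))\\
\quad{}\vee(x\doteq y\wedge\seat(i,v,x)\wedge\seat(i+1,0,y))\\
\quad{}\vee(\less(y,x)\wedge\seat(i,v,y)\wedge\seat(i+1,0,x))\ \big)
\end{array}\\[4pt]
\rn{scan} & \seat(i,v,x)\setminus\rd(i,v,d) &
\wait(i,v,d)\wedge\rd(i+1,0,d)\wedge\meet(d,x)\\[4pt]
\rn{t_1} & \tick(i,v)\setminus\tick(i,v) & \tick(i,v+1)\\
\rn{t_2} & \tick(i,v)\setminus\seat(i,v,x) & \seat(i,v+1,x)\\
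\rn{t_3} & \tick(i,v)\setminus\rd(i,v,d) & \rd(i,v+1,d)\\
\rn{t_4} & \tick(i,v)\setminus\wait(i,v,d) & \rd(i,v+1,d)\\[4pt]
\rn{cmp} & \meet(\el(y),x) & \less(x,y)\vee x\doteq y\vee\less(y,x)\\
\rn{ext} & \meet(\job(f+1,l),x) & \rd(0,0,\job(f,[x|l]))\\
\rn{go} & \meet(\job(0,l),x) & \chk([x|l])\\[4pt]
\rn{cyc_1} & \less(x,x) & \bot\\
\rn{cyc_2} & \less(x,y)\wedge\less(y,x) & \bot\\
\rn{cyc_3} & \less(x,y)\wedge\less(y,z)\wedge\less(z,x) & \bot
\end{array}
\]
\caption{The kernel}
\label{fig:kernel}
\end{figure}

An atom $\var(x)$ \emph{declares} the \emph{element} $x$. An atom $\seat(i,v,x)$
places $x$ on \emph{level} $i$ with \emph{version} $v$. When two elements have
the same level and version, $\rn{sort}$ splits on their order and sends the
larger one to the next level. The atoms $\less$ record the order. Each branch
thereby breaks the symmetry between the elements, while the configuration as a
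whole preserves it.

A \emph{reader} $\rd(i,v,d)$ carries a datum $d$ up through the levels, meets
the occupant of each, and leaves a waiting copy behind. The occupant may be
displaced later. Every application of $\rn{sort}$ therefore emits a \emph{tick},
which moves everything at its level and version to the next version and wakes
the waiting readers. A reader that has been woken has left the version of the
tick, so the same tick cannot wake it again. This is why repeated reading
terminates even in ill-formed states.

There are two kinds of data. A reader for $\el(y)$ compares $y$ with every
element that it meets. Without these readers, the set of comparisons made would
depend on the order of the $\rn{sort}$ steps. A reader for $\job(f,l)$ extends
the list $l$ by $f+1$ elements in all possible ways and passes the results to
the checker.

\subsection{The Checker}

Let $\cR$ be a finite set of relation symbols. For every $r\in\cR$ we use two
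constraint symbols $r$ and $\bar r$, the second standing for the negation. The
atoms of these symbols, the $\less$ atoms and the equations are called
\emph{facts}.

\begin{definition}[Tables]
For $k\geq1$, a \emph{$k$-table} assigns a truth value to each atom $z_i=z_j$
and each atom $r(z_{i_1},\ldots,z_{i_a})$, $r\in\cR$, over the variables
$z_1,\ldots,z_k$. A \emph{test} is a decidable set $\Phi$ of tables.
\end{definition}

The tables in $\Phi$ are the ones to be rejected. The next lemma implements a
test by single-headed rules. As with the machines of \citet{Dav56}, the
computation has to stop from every intermediate configuration.

\begin{lemma}[Checkers]
\label{lem:checker}
For every test $\Phi$ there is a finite set of rules over new \emph{control}
symbols, among them $\chk$, with the following properties.
\begin{enumerate}
\item Each head is a single control atom, which is removed. No two heads unify,
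and there are no guards or local variables. Each body is $\top$, $\bot$, a
control atom, or, for control atoms $\alpha,\beta$, one of
\[
(r(\bar x)\wedge\alpha)\vee(\bar r(\bar x)\wedge\beta),\qquad
(\less(x,y)\wedge\beta)\vee(x\doteq y\wedge\alpha)\vee(\less(y,x)\wedge\beta).
\]
\item There is no infinite sequence of control atoms, with arbitrary terms as
arguments, in which each atom occurs in the body of a rule instance whose head
is the preceding atom.
\item Started on $\chk([t_1,\ldots,t_k])$, the rules split on each entry of a
$k$-table, with $t_i$ in place of $z_i$. They end in $\bot$ if the resulting
table belongs to $\Phi$, and in $\top$ otherwise.
\end{enumerate}
\end{lemma}

\begin{proof}
We write a sequential program with registers for numbers, lists and elements.
Every program point becomes a control symbol whose arguments are the registers,
and one rule for $\chk$ initializes them. An assignment of $0$, of a register or
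of the successor of a register becomes one rule. So does a split on a fact about
element registers. A loop over a number register becomes two rules: it exits on
$0$, and on $n+1$ it sets the register to $n$ and enters its body. A loop over a
list register exits on $\nil$, and on $[x|l]$ it sets the register to $l$, puts
$x$ into an element register and enters its body. The body of a loop must not
assign to the register of that loop.

Call a program built from these constructs \emph{bounded}. Every pass through a
loop makes the term in its register smaller. By structural induction, a bounded
program therefore ends or gets stuck after finitely many steps, from any program
point and with any terms in its registers. Bounded programs compute all
primitive recursive functions \citep{MR67}.

The first phase is bounded. Using nested loops over copies of the input list, it
splits on all table entries in a fixed order and collects the outcomes as the
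binary digits, after a leading $1$, of a number $e$. Different tables have
different codes $e$. Fix a machine that decides for every number whether it is
the code of a table in $\Phi$. Let $p(e,t)$ be $1$ if it accepts $e$ within $t$
steps, $2$ if it rejects $e$ within $t$ steps, and $0$ otherwise. This function
is primitive recursive.

The second phase proceeds in rounds. A round runs a bounded program that
initializes its own work registers and computes $p(e,t)$ without changing $e$ or
$t$. On the result $1$ it ends in $\bot$, on $2$ it ends in $\top$, and on $0$
it increments $t$ and begins the next round. This establishes (1) and (3).

An infinite sequence as in (2) would begin infinitely many rounds. In each
number register, read a term $s^a(b)$, where $b$ does not start with $s$, as the
number $a$. Whenever a rule applies, it acts on these numbers as its instruction
prescribes. From the beginning of a round onwards, we would thus have an
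infinite run on genuine numbers $e$ and $t$. This is impossible, as
$p(e,t)\neq0$ for all large $t$.
\end{proof}

\begin{definition}[The Program $\bbP_\Phi$]
The symbols $\rd,\wait,\meet,\less$, the symbols $r,\bar r$ for $r\in\cR$ and
the control symbols are called \emph{idempotent}. The program $\bbP_\Phi$
consists of the kernel, the checker for $\Phi$, and the rules
\[
\rn{dup}\ @\ c(\bar x)\setminus c(\bar x)\Leftrightarrow\top,
\qquad
\rn{clash}\ @\ r(\bar x)\wedge\bar r(\bar x)\Leftrightarrow\bot
\]
for all idempotent $c$ and all $r\in\cR$. We call $\rn{cyc_1}$, $\rn{cyc_2}$,
$\rn{cyc_3}$ and $\rn{clash}$ the \emph{failure rules}.
\end{definition}

Every disjunction in $\bbP_\Phi$ asks a \emph{question}, and each disjunct
contains one of its \emph{outcomes}. A comparison has the outcomes $\less(x,y)$,
$x\doteq y$ and $\less(y,x)$. Every other question has the outcomes $r(\bar x)$
and $\bar r(\bar x)$.

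\section{Properties of the Generic Solver}
\label{sec:properties}

In this section, we prove that $\bbP_\Phi$ is well-behaved for every test
$\Phi$, and we compute its answers. The states in
Sect.~\ref{sec:termination} and Sect.~\ref{sec:confluence} are arbitrary. In
particular, levels and versions need not be numerals.

\subsection{Termination}
\label{sec:termination}

\begin{theorem}[Termination]
\label{thm:termination}
The program $\bbP_\Phi$ is terminating.
\end{theorem}

\begin{proof}
A step replaces one member by finitely many. By K\"onig's lemma, an infinite
derivation yields an infinite sequence of states, each produced from the
preceding one by a step. We repeatedly discard a finite prefix of this sequence.
Let $|t|$ be the size of a term $t$.

\emph{Equations.} No rule has local variables, and a consistent equation between
different terms eliminates a variable from the store. This can happen only
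finitely often. We may thus assume that no variable is ever instantiated.

\emph{Seats.} No body contains $\var$, so $\rn{decl}$ fires finitely often.
Afterwards the number of seats is constant. An occupied level stays occupied, so
only finitely many levels are ever occupied. The sum of the sizes of the levels
of all seats is therefore bounded. As $\rn{sort}$ increases this sum and no
other rule changes it, $\rn{sort}$ fires finitely often.

\emph{Ticks.} Afterwards the number of ticks is constant. The same argument,
applied to the pairs $(i,v)$ that carry a tick, shows that $\rn{t_1}$ fires
finitely often. Then the ticks are fixed. As $\rn{t_2}$ increases the version of
a seat and requires a tick at that version, it also fires finitely often.

\emph{Remaining rules.} Now all seats and ticks are fixed. Let $K$ bound the
sizes of their levels and versions, and let $\delta(t)=\max(0,K+1-|t|)$. Let
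$\rho(d)=|f|$ if $d$ has the form $\job(f,l)$, and $\rho(d)=0$ otherwise. We
compare atoms lexicographically by the following weights:
\[
\begin{array}{l@{\qquad}l}
\rd(i,v,d) & (\rho(d),1,\delta(i),\delta(v),1)\\
\wait(i,v,d) & (\rho(d),1,\delta(i),\delta(v),0)\\
\meet(d,x) & (\rho(d),0,0,0,0)
\end{array}
\]
Below these we place the control atoms, ordered according to
Lemma~\ref{lem:checker}(2), and below those the facts. This order is
well-founded.

Each remaining step replaces one atom by finitely many smaller ones. For
$\rn{scan}$, the kept seat ensures $\delta(i+1)<\delta(i)$. For $\rn{t_3}$ and
$\rn{t_4}$, the kept tick ensures $\delta(v+1)<\delta(v)$. The rule $\rn{ext}$
decreases $\rho$. The claim is immediate for $\rn{cmp}$, $\rn{go}$, $\rn{dup}$
and the checker, and a failure rule produces no state. The multiset extension of
a well-founded order is well-founded \citep{DM79}, so the sequence is finite.
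\end{proof}

\subsection{Confluence}
\label{sec:confluence}

We begin with two observations. By the first, asking a question twice creates no
additional branches.

\begin{property}[Idempotence of Bodies]
\label{prop:idem}
If $B$ is the body of $\rn{scan}$, $\rn{t_3}$, $\rn{t_4}$, $\rn{cmp}$,
$\rn{ext}$, $\rn{go}$ or a checker rule, then $B\wedge B\mapsto^*B$.
\end{property}

\begin{proof}
Write $B=B_1\vee\ldots\vee B_m$. All user-defined atoms in $B$ are idempotent,
so $\rn{dup}$ reduces $B_j\wedge B_j$ to $B_j$. For $j\neq k$, the conjunction
$B_j\wedge B_k$ contains two outcomes of the same question and fails by
$\rn{cyc_1}$, $\rn{cyc_2}$ or $\rn{clash}$.
\end{proof}

In a total preorder $\preceq$ on a set of variables, $\less(x,y)$ is \emph{true}
if $x$ lies strictly below $y$, and $x\doteq y$ is true if the two are
equivalent. Exactly one outcome of each comparison is true.

\begin{property}[Complete Comparison]
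\label{prop:order}
Let the equations and $\less$ atoms of a state relate variables from a finite
set $V$, and let them include an outcome for every two distinct variables of
$V$. If no failure rule applies, then there is exactly one total preorder on $V$
in which all of them are true.
\end{property}

\begin{proof}
The equations generate an equivalence on $V$. Any two different classes are
connected by an $\less$ atom. As there is no cycle of length at most three,
these atoms form a transitive tournament on the classes. The preorder is unique
because every pair has an outcome.
\end{proof}

\begin{theorem}[Confluence]
\label{thm:confluence}
The program $\bbP_\Phi$ is confluent.
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:termination} and Newman's lemma \citep{New42}, it suffices
to join the results of two single steps. Steps on different members commute. Two
steps on the same member also commute if neither removes an atom that the other
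uses: each is applicable in every member produced by the other, and both orders
add the conjunction of the two bodies.

Hence assume that one step removes an atom used by the other. By
Property~\ref{prop:mono}, we may disregard all atoms that neither step uses, and
we may consider the most general form of the overlap.

\emph{Failure rules.} If one step is a failure rule, the other is a failure rule
or $\rn{dup}$, as no further rule uses facts. After $\rn{dup}$, a copy of every
atom matched by the failure rule is still present. If these atoms are pairwise
different, that rule still applies. Otherwise one of them has the form
$\less(t,t)$ and $\rn{cyc_1}$ applies. Both results thus reduce to
$\varepsilon$.

\emph{Duplicates.} Two overlapping $\rn{dup}$ steps have the same result. Any
other remaining rule that overlaps with $\rn{dup}$ on an atom $\alpha$ is among
those of Property~\ref{prop:idem}. It has the form
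$H\setminus\alpha\Leftrightarrow B$, where $H$ contains no idempotent atom. The
two results are $H\wedge\alpha$ and $H\wedge\alpha\wedge B$. Applying the rule
gives $H\wedge B$ and $H\wedge B\wedge B$, which are joinable by
Property~\ref{prop:idem}.

\emph{Ticks.} Only $\rn{t_1}$ removes a tick, and it keeps an identical one. Two
overlapping $\rn{t_1}$ steps have the same result. Any other rule can be taken
to use the tick that is kept, and then the steps commute.

Among the rules not yet treated, a $\var$, $\wait$, $\meet$ or control atom
determines the result of any step that uses it. So the shared atom is a seat or
a reader. Two applications of $\rn{t_2}$, or of $\rn{t_3}$, to the same atom
have the same result. So do two applications of $\rn{sort}$ to the same pair, by
the symmetry of that rule. Four overlaps remain.

\medskip\noindent
(a) $\seat(i,v,x)\wedge\seat(i,v,y)\wedge\tick(i,v)$, with $\rn{sort}$ against
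$\rn{t_2}$.

After $\rn{t_2}$, we move the other seat as well and apply $\rn{sort}$. This
gives $\tick(i,v)$ together with the body of $\rn{sort}$ for version $v+1$.
After $\rn{sort}$, we reach the same configuration by moving the new tick, the
two $\el$ readers and the seat on level $i$ to version $v+1$ in each member.

\medskip\noindent
(b) $\seat(i,v,x)\wedge\rd(i,v,d)\wedge\tick(i,v)$, with $\rn{scan}$ against
$\rn{t_2}$ or $\rn{t_3}$.

After $\rn{t_2}$ or $\rn{t_3}$, we apply the other of the two and then
$\rn{scan}$, and obtain
\[
\tick(i,v)\wedge\seat(i,v+1,x)\wedge\wait(i,v+1,d)\wedge\rd(i+1,0,d)
\wedge\meet(d,x).
\]
After $\rn{scan}$, we reach this state by $\rn{t_2}$, $\rn{t_4}$, $\rn{scan}$
and two applications of $\rn{dup}$.

\medskip\noindent
(c) $\seat(i,v,x)\wedge\seat(i,v,y)\wedge\rd(i,v,d)$, with $\rn{scan}$ against
$\rn{sort}$ or against $\rn{scan}$ on the other seat.

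Suppose that $\rn{sort}$ comes first, and consider one of the three members. Let
$u$ be the element that stays and $u'$ the element that moves. Let $C$ consist
of the outcome, the tick and the three new readers. By $\rn{t_2}$, $\rn{t_3}$
and two scans for $d$, the member reduces to
\[
\begin{array}{l}
C\wedge\seat(i,v+1,u)\wedge\seat(i+1,0,u')\wedge\wait(i,v+1,d)
\wedge\wait(i+1,0,d)\\
\quad{}\wedge\rd(i+2,0,d)\wedge\meet(d,x)\wedge\meet(d,y).
\end{array}
\]
If a scan comes first, we apply $\rn{sort}$ next. In the corresponding member,
we move the seat by $\rn{t_2}$, wake the reader by $\rn{t_4}$ and scan level $i$
again. We delete one of the two copies of $\rd(i+1,0,d)$, scan level $i+1$, and
delete the one duplicate $\meet$ atom. The result is the state above.

\medskip\noindent
(d) $\seat(i,v,x)\wedge\seat(i,v,y)\wedge\seat(i,v,z)$, with $\rn{sort}$ against
$\rn{sort}$.

We derive a configuration that does not depend on the pair sorted first. After
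the first step, we sort the element that stays against the third element. Then
we sort the two elements on level $i+1$. This gives $27$ members. Each contains
three outcomes, the seats
\[
\seat(i,v,u_0),\quad\seat(i+1,0,u_1),\quad\seat(i+2,0,u_2)
\]
for a permutation $u_0,u_1,u_2$ of $x,y,z$, two copies of $\tick(i,v)$, and
$\tick(i+1,0)$. Up to duplicates, its readers are $\rd(i,v,\el(u))$ for all
three elements $u$, the readers $\rd(i+1,0,\el(u))$ for $u=u_1,u_2$, and
\[
J=\rd(0,0,\job(i+1,\nil))\wedge\rd(0,0,\job(i+2,\nil)).
\]
For each total preorder $\preceq$ on $\{x,y,z\}$, exactly one of these members
has three true outcomes, and in that member $u_0\preceq u_1\preceq u_2$.

In each member, we apply $\rn{t_1}$, move the seats past the ticks, let the
$\el$ readers scan all three levels, and delete duplicates. Apart from its
outcomes, the member now consists of
\[
\seat(i,v+2,u_0)\wedge\seat(i+1,1,u_1)\wedge\seat(i+2,0,u_2),
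\]
the nine atoms $\meet(\el(u),u')$ for $u,u'\in\{x,y,z\}$, and
\[
\begin{array}{l}
J\wedge\tick(i,v)\wedge\tick(i,v+1)\wedge\tick(i+1,0)\wedge{}\\
\bigwedge_{u}\big(\wait(i,v+2,\el(u))\wedge\wait(i+1,1,\el(u))\\
\qquad\quad{}\wedge\wait(i+2,0,\el(u))\wedge\rd(i+3,0,\el(u))\big).
\end{array}
\]
The last part is symmetric in $x,y,z$. We apply $\rn{cmp}$ to the $\meet$ atoms,
and then the failure rules and $\rn{dup}$ as long as possible.

By Property~\ref{prop:order}, the outcomes in a surviving member are all true in
one total preorder. Conversely, each total preorder selects exactly one outcome
of every question, and the member so selected survives. Hence there is exactly
one member for each of the $13$ total preorders. Its facts are those true in the
preorder, and its seats are sorted, so both are determined up to the equations
of the member. The resulting configuration is therefore independent of the first
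step.
\end{proof}

We shall also need rules that translate a query into declarations and facts.

\begin{lemma}[Front Ends]
\label{lem:front}
The program $\bbP_\Phi$ remains well-behaved if finitely many rules of the
following kinds are added, where the symbols $c$, $\sbt$ and $\tg$ are new:
\begin{enumerate}
\item rules $c(\bar x)\Leftrightarrow B$, at most one for each $c$, where $c$
occurs in no body;
\item rules
$\sbt(f(\bar x))\Leftrightarrow
f'(\bar x,f(\bar x))\wedge\bigwedge_j(\var(x_j)\wedge\sbt(x_j))$
with $f'\in\cR$, at most one for each function symbol $f$;
\item the rule $\tg(k)\wedge\tg(k)\Leftrightarrow\bot$.
\end{enumerate}
\end{lemma}

\begin{proof}
Along a sequence of states, rules of the first kind fire finitely often, and
only they introduce variables. Afterwards variables are instantiated finitely
often, as before. From then on, rules of the second kind pass to proper subterms
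and so fire finitely often. The rest of the termination proof is unchanged.

For confluence, the new heads share no symbol with the old ones. A $c$ or $\sbt$
atom determines the step that removes it, up to the names of local variables.
Two steps of the third kind both give $\varepsilon$. So all new overlaps are
trivially joinable.
\end{proof}

\subsection{Answers}

\begin{definition}[Scenarios]
A \emph{scenario} $\Delta$ on a finite set $V$ of variables is a total preorder
on $V$ together with an interpretation of every $r\in\cR$ on its equivalence
classes. It makes each fact over $V$ true or false, with $\bar r$ read as the
complement of $r$. It thus assigns a $k$-table to every list of $k$ variables
from $V$. We call $\Delta$ \emph{$n$-admissible} if no such list with
$1\leq k\leq n$ has its table in $\Phi$.
\end{definition}

\begin{lemma}[Answers]
\label{lem:answers}
Let $D=\var(x_1)\wedge\ldots\wedge\var(x_n)$, where $n\geq1$ and the variables
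need not be distinct, and let $V=\{x_1,\ldots,x_n\}$. For each $n$-admissible
scenario $\Delta$ on $V$ there is a state $N_\Delta$ without local variables,
whose facts are exactly those true in $\Delta$, such that the following holds.
For every conjunction $G$ of facts over $V$,
\[
\ans(D\wedge G)=\bigvee_\Delta N_\Delta ,
\]
where $\Delta$ ranges, without repetition, over the $n$-admissible scenarios
that make $G$ true.
\end{lemma}

\begin{proof}
First let $G=\top$. By confluence we may choose the order of the steps. We apply
$\rn{decl}$, $\rn{sort}$, $\rn{t_1}$ and $\rn{t_2}$ exhaustively, in this order.
In every member, each level $i<n$ then has one seat, of version $n-i-1$, and one
tick for each smaller version. These four rules never apply again. Next we apply
the remaining rules, postponing $\rn{dup}$ and the failure rules to the end.

A reader that enters a level $i<n$ with version $0$ is carried to the seat by
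$\rn{t_3}$, scans it, and enters level $i+1$. A reader starting on level $0$
therefore meets all elements. Such readers are present for $\job(f,\nil)$ with
$0\leq f<n$ and, if $n\geq2$, for every $\el(x_j)$. Hence every branch that does
not end in $\bot$ compares all pairs of distinct variables and runs the checker
on all lists over $V$ of length $1,\ldots,n$. No other list is ever checked.

A scenario $\Delta$ makes exactly one outcome of each question true, so it
selects one branch. No failure rule applies to true facts, and each checker on
this branch obtains the table that $\Delta$ assigns to its list. The branch thus
survives if and only if $\Delta$ is $n$-admissible. In that case, let $N_\Delta$
be its final state.

Conversely, consider any surviving branch. Its final state contains all outcomes
chosen along it. Property~\ref{prop:order} provides a total preorder. Since the
list $[x_1,\ldots,x_n]$ has been checked and $\rn{clash}$ does not apply, the
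state contains exactly one of $r(\bar y)$ and $\bar r(\bar y)$ for each tuple of
classes. Its facts are therefore exactly those true in one scenario, and the
branch is the one selected by that scenario. This proves the claim for $G=\top$.

For general $G$, Property~\ref{prop:mono} gives
$D\wedge G\mapsto^*\bigvee_\Delta(N_\Delta\wedge G)$, taken over all
$n$-admissible $\Delta$. A fact true in $\Delta$ is a redundant equation or is
deleted by $\rn{dup}$. A false fact makes the member fail by $\rn{cyc_1}$,
$\rn{cyc_2}$ or $\rn{clash}$.
\end{proof}

\section{The Expressive Power of Well-Behaved Programs}
\label{sec:power}

In this section, we prove the two characterizations announced in the
introduction. The first concerns failure, the second the answers themselves.

\subsection{Failure}

Fix a finite set of constraint symbols and a finite set of function symbols. A
\emph{query} is a user-defined constraint over these symbols. Substitutions
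range over terms built from the same function symbols.

\begin{definition}[Failure Sets]
The \emph{failure set} of a program is the set of queries that fail under it. A
set $\cF$ of queries is \emph{monotone} if $U\in\cF$ implies
$U\sigma\wedge U'\in\cF$ for all substitutions $\sigma$ and all queries $U'$.
\end{definition}

\begin{theorem}[Characterization of Failure]
\label{thm:failure}
For a set $\cF$ of queries over a finite signature, the following are
equivalent.
\begin{enumerate}
\item $\cF$ is decidable and monotone and does not contain the empty query.
\item $\cF$ is the failure set of a well-behaved \chrv\ program.
\item $\cF$ is the failure set of a terminating \chrv\ program.
\end{enumerate}
The programs may use auxiliary symbols. The program in (2) can be computed from
a decision procedure for $\cF$.
\end{theorem}

\begin{proof}
Clearly (2) implies (3). Assume (3). Monotonicity follows from
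Property~\ref{prop:mono}, and no rule applies to the empty query. A
configuration has finitely many successors, so by termination we can enumerate
all derivations of a query. This gives (1).

Assume (1). We take the symbols of our construction to be different from those
of the queries. Let $\cR$ contain a symbol $c'$ for each constraint symbol $c$
and a symbol $f'$ for each function symbol $f$, each with one additional
argument. The \emph{size} of a query is the number of its atoms plus the number
of occurrences of subterms in their arguments.

Say that a $k$-table \emph{contains} the query
$c_1(\bar t_1)\wedge\ldots\wedge c_m(\bar t_m)$ if there are a map $h$ from its
subterms to $\{z_1,\ldots,z_k\}$ and variables $w_1,\ldots,w_m$ from this set
such that the table makes
\begin{itemize}
\item $f'(h(\bar t),h(f(\bar t)))$ true for every non-variable subterm
$f(\bar t)$,
\item $c_j'(w_j,h(\bar t_j))$ true for every $j$, and
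\item $w_i=w_j$ false whenever $i\neq j$.
\end{itemize}
Let $\Phi$ consist, for all $k$, of the $k$-tables that contain some query in
$\cF$ of size at most $k$. Up to renaming there are finitely many queries of
that size, so $\Phi$ is decidable. We extend $\bbP_\Phi$ by the $\sbt$ rules for
the function symbols of the queries and the $\tg$ rule of
Lemma~\ref{lem:front}, and by the following rule for each constraint symbol $c$
of the queries:
\[
c(\bar x)\Leftrightarrow\tg(w)\wedge\var(w)\wedge c'(w,\bar x)\wedge
\bigwedge_j(\var(x_j)\wedge\sbt(x_j)).
\]
The local variable $w$ distinguishes different occurrences of an atom. By
Lemma~\ref{lem:front}, the program is well-behaved.

Let $U=c_1(\bar t_1)\wedge\ldots\wedge c_m(\bar t_m)$ be a non-empty query of
size $n$. Let $V$ consist of variables $w_1,\ldots,w_m$ and of one new variable
$y_t$ for each subterm $t$ of $U$, and let $\sigma$ map $y_t$ to $t$. Let $G$ be
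the conjunction of the facts $c_j'(w_j,y_{\bar t_j})$ and
$f'(y_{\bar t},y_{f(\bar t)})$, one for each atom and each occurrence of a
non-variable subterm. Applying the rules for the query symbols and for $\sbt$
exhaustively turns $U$ into
\[
\big(D\wedge G\wedge\tg(w_1)\wedge\ldots\wedge\tg(w_m)\big)\sigma\wedge E .
\]
Here $D$ consists of $n$ declarations, which together cover $V$, and $E$
consists of $\sbt$ atoms on variables. By Lemma~\ref{lem:answers} and
Property~\ref{prop:mono}, this state derives the disjunction of the goals
\begin{equation}
\big(N_\Delta\wedge\tg(w_1)\wedge\ldots\wedge\tg(w_m)\big)\sigma\wedge E
\tag{$*$}
\end{equation}
over the $n$-admissible scenarios $\Delta$ that make $G$ true.

Suppose that $U\in\cF$. If a scenario makes $G$ true and keeps the $w_j$ in
different classes, then the table of the list of all $n$ declared variables
contains $U$, so the scenario is not $n$-admissible. Hence every $\Delta$ in
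$(*)$ identifies two tags, and every member fails by the $\tg$ rule.

Suppose that $U\notin\cF$. Let $\Delta_0$ order $V$ linearly and make exactly
those $\cR$-atoms true that occur in $G$. We claim that $\Delta_0$ is
$n$-admissible. Otherwise the table of some list contains a query $U'\in\cF$; we
regard the associated map $h$ as a map into $V$. Put $x\tau=h(x)\sigma$ for the
variables $x$ of $U'$. A true fact $f'(\bar y,y)$ satisfies
$y\sigma=f(\bar y\sigma)$, so $h(t)\sigma=t\tau$ for all subterms $t$ of $U'$,
by induction. Each tag occurs in just one true fact, so distinct tags belong to
distinct atom occurrences of $U$. Hence $U'\tau$ is a sub-multiset of $U$, and
monotonicity gives $U\in\cF$, a contradiction.

Consider the goal $(*)$ for $\Delta_0$. It has no non-trivial equations, its
tags are distinct, and no rule applies to $E$. The variables of $N_{\Delta_0}$
occur only in the positions of elements, and $\sigma$ maps different variables
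to different terms. No head in $\bbP_\Phi$ inspects an element except to test
whether it is identical to another element. So $\sigma$ enables no rule, and
this member is irreducible. It belongs to $\ans(U)$, and by confluence $U$ does
not fail.
\end{proof}

\subsection{Canonical Answers}

Let $T$ be a first-order theory with equality over a finite relational signature
$\cR$. A \emph{goal over $V$} is built with $\wedge$ and $\vee$ from $\top$,
$\bot$, equations and $\cR$-atoms whose arguments are variables from $V$. We
write $D_V$ for the conjunction containing $\var(x)$ once for every $x\in V$.

\begin{definition}[Canonical Solvers]
A well-behaved program is a \emph{canonical solver} for $T$ if the following
hold for every finite non-empty $V$ and all goals $G,G'$ over $V$.
\begin{enumerate}
\item $T\models\forall(G\rightarrow G')$ if and only if
$\ans(D_V\wedge G)\entv\ans(D_V\wedge G')$.
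\item If $G$ and $G'$ are flat, then $T\models\forall(G\leftrightarrow G')$ if
and only if $\ans(D_V\wedge G)=\ans(D_V\wedge G')$.
\end{enumerate}
\end{definition}

The second condition asks for equality of the whole answers, including all
auxiliary constraints and the multiplicities of the members.

\begin{theorem}[Characterization of Canonical Solvers]
\label{thm:canonical}
A theory of finite relational signature has a canonical solver if and only if
the set of its universal consequences is decidable.
\end{theorem}

\begin{proof}
Suppose that $T$ has a canonical solver. Every universal sentence is effectively
equivalent to a conjunction of sentences $\forall(G\rightarrow G')$, where $G$
is a conjunction and $G'$ a disjunction of atoms. We decide each of them by
computing two answers and testing $\entv$.

Conversely, let $\Phi$ be the set of tables that, read as conjunctions of
literals, are unsatisfiable in $T$. It is decidable by assumption. We show that
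$\bbP_\Phi$ is a canonical solver. A scenario on $V$ is $|V|$-admissible exactly
if the table of a list of all of $V$ is satisfiable in $T$. Thus the admissible
scenarios are those obtained from an assignment of $V$ in a model of $T$ by
ordering the assigned values arbitrarily.

Let $M(G)$ be the set of admissible scenarios that make $G$ true. Then
$T\models\forall(G\rightarrow G')$ if and only if $M(G)\subseteq M(G')$.
Applying Lemma~\ref{lem:answers} to each disjunct of $G$, we see that the
members of $\ans(D_V\wedge G)$ are the states $N_\Delta$ with $\Delta\in M(G)$.
Each occurs once if $G$ is flat. If $N_\Delta$ entails $N_{\Delta'}$, then all
facts true in $\Delta'$ are true in $\Delta$, so $\Delta=\Delta'$. Both
conditions follow.
\end{proof}

\section{Application}
\label{sec:application}

In this section, we draw consequences for constraint solving and for the
linear-logic semantics.

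\subsection{Constraint Solvers}

\begin{corollary}[Existence of Solvers]
\label{cor:solvers}
Let $T$ be a consistent first-order theory of finite signature, whose
predicates, including its equality, are represented by user-defined symbols.
There is a well-behaved \chrv\ program that fails exactly on the
$T$-unsatisfiable conjunctions of atoms if and only if satisfiability of such
conjunctions is decidable.
\end{corollary}

\begin{proof}
The unsatisfiable conjunctions form a monotone set that does not contain the
empty query. Apply Theorem~\ref{thm:failure}.
\end{proof}

This covers, for instance, linear arithmetic over the integers and polynomial
constraints over the reals. The solvers are incremental. By confluence and
Property~\ref{prop:mono}, adding constraints to an answer and continuing gives
the same result as posing all constraints at once, even if the new constraints
mention new variables.

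\begin{example}[Partial Orders]
For the running example of \citet{BF10}, take $\cR=\emptyset$ and
$\Phi=\emptyset$, and add the single rule
\[
x\leq y\Leftrightarrow\var(x)\wedge\var(y)\wedge(\less(x,y)\vee x\doteq y).
\]
The program is well-behaved by Lemma~\ref{lem:front}. By
Lemma~\ref{lem:answers}, the answer to a conjunction of inequalities between
variables has one member for each total preorder that satisfies it. The answer
to $a\leq b\wedge b\leq c\wedge c\leq a$ thus has a single member, with the
equations $a\doteq b\wedge a\doteq c$. Cycles of any length collapse in the same
way, although no transitivity rule is present.
\end{example}

\subsection{Finite Linear-Logic Theories}

Theorems~\ref{thm:bf} and~\ref{thm:failure} together describe which sets of
queries can be refuted by the logical reading of a well-behaved program.

\begin{corollary}[Refutable Queries]
Let $\cF$ be a decidable monotone set of non-empty queries over a finite
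signature. There is a well-behaved program $\bbP$ such that, for all queries
$U$, we have $U\in\cF$ if and only if $U^L\vdash_\bbP\mathbf 0$.
\end{corollary}

\begin{example}[Multiplicities]
Read a conjunction of atoms $\mathit{edge}(x,y)$ over variables as a multigraph.
Let $\cF$ be the set of conjunctions in which some non-empty set of vertices
spans at least as many edges as it has vertices, counted with multiplicity. This
set is decidable and monotone, so a well-behaved program refutes exactly its
elements. That program refutes
$\mathit{edge}(x,y)\wedge\mathit{edge}(x,y)$ but not $\mathit{edge}(x,y)$. No
classical theory separates these two queries.
\end{example}

\section{Related Work}
\label{sec:related}

The closest result in spirit is due to \citet{BT95}. They show that a finitely
generated algebra is computable if and only if it has a finite terminating and
confluent term rewriting specification with hidden functions. Their input is a
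single ground term, which can be evaluated by structural recursion. A query has
no such structure, and the kernel serves to supply it. That decidability alone
does not guarantee a finite complete rewriting system was shown for monoids by
\citet{Squ87}.

\citet{SSD09} prove that CHR can simulate random access machines without loss in
complexity, and \citet{GMMS10} identify fragments of CHR that are not Turing
complete. These works concern the simulation of machines on encoded inputs. They
do not address the existence of solvers that are terminating and confluent on
all states.

Completion \citep{AF98} adds rules to a CHR program in order to make it
confluent, but it need not succeed. By Theorem~\ref{thm:failure}, confluence can
always be obtained for a terminating program over syntactic equality, provided
that disjunction and auxiliary symbols are allowed and only the failure set has
to be preserved. \citet{AM01} and \citet{AR04} generate rule-based solvers from
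the tables of finite-domain constraints. Their solvers enforce forms of local
consistency and are meant for practical use.

The obstacles of Sect.~\ref{sec:construction} are usually met by changing the
semantics or the property required. Propagation histories \citep{Abd97} and
persistent constraints \citep{BRF10} prevent repeated rule applications.
Observable confluence \citep{DSS07} disregards states that violate an invariant,
and confluence modulo equivalence \citep{CK17} disregards chosen differences
between answers. Our construction uses none of these devices.

Several of its ingredients are familiar. Sorting by letting two elements compete
for a position is a common idiom of multiset rewriting. Splitting on the
equalities between variables is known from the combination method of
\citet{NO79}, and version numbers are a standard way of detecting stale reads in
concurrent programs. To our knowledge, their combination into a terminating and
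confluent enumeration of tuples is new. Finally, Theorem~\ref{thm:failure}
resembles the result of \citet{ANV13} that the monotone database queries are
those computable without coordination. In their model, a node can inspect its
entire local database in one step, which a CHR rule cannot do.

\section{Conclusion}
\label{sec:conclusion}

We have determined which constraint problems of finite signature can be solved
by terminating and confluent \chrv\ programs with auxiliary symbols, under the
operational semantics that corresponds to linear logic.

Our first main result is that the failure sets of these programs are exactly the
decidable monotone sets of non-empty queries. Our second main result is that a
relational theory has a canonical solver, for queries with declared variables,
exactly if its universal consequences are decidable. In both cases, don't-know
non-determinism supplies the order on the variables that makes the don't-care
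choices irrelevant.

Two questions remain open. We do not know how much of
Corollary~\ref{cor:solvers} holds for CHR without disjunction and without a
propagation history, even for the theory of strict partial orders. Furthermore,
the members of our answers have exponential size. It would be interesting to
know which problems admit well-behaved solvers whose branches have polynomial
length.

\end{document}
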